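# A short proof of superoptimality for the hybrid projection estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Aubin and Ignaccolo showed that their hybrid projection estimator has mean integrated square error (MISE) of order $1/n$ when the parameter has a finite development. We give a short, self-contained proof. It consists of one deterministic inequality for the loss and one moment bound, and it uses no exponential inequality, blocking or coupling. The setting is theirs: uniformly bounded coefficient functions, a common geometric or arithmetic bound on the strong mixing coefficients, and the same growth condition on the maximal dimension. In the arithmetic case, the condition on the mixing exponent is weakened from $\delta>(3+5\beta/4)/(1-\beta)$ to $\delta>(1+\beta)/(1-\beta)$, where $\beta$ is the exponent in the threshold. The parameter and the threshold constant must be nonzero. Both restrictions are implicit in the original proof, and the theorem is false without either of them. We also prove the companion bound for infinite developments, with a truncation bias term that the original statement omits.

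## 1. Introduction

The projection method of Cencov (1962) estimates a function by estimating finitely many of its Fourier coefficients. When $k_n$ coefficients are kept, the variance is typically of order $k_n/n$, even if almost all of them are zero. Bosq (2002, 2005) removed this cost for densities by stopping the series at the last empirical coefficient above a threshold. The stopping index then finds the true order of a finite development, and the MISE has the "superoptimal" order $1/n$. Dependent data were treated by Aubin (2006) and the spectral density by Souare (2008), while Bosq and Blanke (2007) covered the general class of parameters of Carbon (1984).

Aubin and Ignaccolo [2] replace the threshold by its minimum with the quadratic mean of the empirical coefficients. Their main result, Theorem 3.3 of [2], says that this hybrid projection estimator (hPE) is still superoptimal under geometric or arithmetic mixing. Its proof, the only one we know, estimates four probabilities: that the quadratic mean is the smaller threshold, that no coefficient is selected, that the selected order is too large, and that it is too small. It relies on an exponential inequality of Bosq (1996), with block lengths tuned to each mixing regime, and on a lemma of Bosq and Blanke (2007). A covariance inequality of Rio (2000) then bounds the variance.

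Here these steps are replaced by the study of a single variable $R_n$, a sum of powers of the coefficient errors divided by the deterministic threshold. If $R_n\le1$, the estimator selects the true order. If $R_n>1$, its loss is at most $2\|\varphi\|^2R_n$. It is therefore enough to bound $\mathbb ER_n$, and the moment inequality that does so also bounds the variance. The two mixing regimes differ only in the choice of the power.

That moment inequality is known. For a fixed power it goes back to Yokoyama (1980). The form used here follows from Proposition 4 of Dedecker and Doukhan (2003), which extends a result of Rio (2000); see also Dedecker and Merlevède (2015, Theorem 2.1). We prove it in full. We borrow from these last three works the idea of interpolating the partial sums to obtain an integral inequality, and we replace their induction by taking a supremum. The observation that uniformly small errors force the correct order underlies all the work on this estimator since Bosq (2002). Our contribution is the reduction of the whole theorem to $\mathbb ER_n$.

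Section 2 fixes the setting and Section 3 states the results. Section 4 shows that the restrictions we add to the printed statements of [2] cannot be removed. Section 5 contains some comments, and the Appendix contains the proofs of the results of Section 3.

## 2. The estimator and the assumptions

Let $(e_j)_{j\ge0}$ be an orthonormal system in a real Hilbert space $H$. We observe $X_1,\dots,X_n$ from a process $(X_t)$ and wish to estimate

$$\varphi=\sum_{j\ge0}\varphi_je_j\in H,\qquad\text{where}\quad \varphi_j=\mathbb E\,h_j(X_i,\dots,X_{i+\nu(j)})\quad\text{for all } i.$$

The real functions $h_j$ are known, $\nu(j)\le j$, and $|h_j|\le M$ for all $j$. Put $Y_{j,i}=h_j(X_i,\dots,X_{i+\nu(j)})-\varphi_j$. As in [2], the sequences $(Y_{j,i})_i$ are strongly mixing with a common bound $\alpha$. That is, for all $j,l$ and $r\ge1$,

$$|\mathbb P(U\cap V)-\mathbb P(U)\mathbb P(V)|\le\alpha(r)\quad\text{for } U\in\sigma(Y_{j,i},\,i\le l),\ V\in\sigma(Y_{j,i},\,i\ge l+r).$$

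Fix $c>0$. There are two cases, each with its own deterministic threshold $t_n$:

- **(A)** $\alpha(r)\le r^{-\delta}$ and $t_n=c\sqrt{\log(n)/n^\beta}$, with $\delta>0$ and $0<\beta<1$;
- **(G)** $\alpha(r)\le ae^{-br}$ and $t_n=c\sqrt{\log^{2\Gamma}(n)/n}$, with $a,b>0$ and $\Gamma>1$.

The maximal index $k_n<n$ tends to infinity. It satisfies $k_n=o(n^\beta/\log n)$ in the case (A) and $k_n=o(n/\log^{2\Gamma}n)$ in the case (G). In both cases this means

$$(k_n+1)\,t_n^2\longrightarrow0. \tag{1}$$

These assumptions are in force throughout Section 3.

The empirical coefficients and the hybrid threshold are

$$\widehat\varphi_{j,n}=\frac1{n-\nu(j)}\sum_{i=1}^{n-\nu(j)}h_j(X_i,\dots,X_{i+\nu(j)}),\qquad 
\gamma_n=\min\left(\sqrt{\frac{\sum_{j=0}^{k_n}\widehat\varphi_{j,n}^{\,2}}{k_n+1}},\ t_n\right).$$

Let $\widehat k_n$ be the largest $j\le k_n$ with $|\widehat\varphi_{j,n}|>\gamma_n$, and let $\widehat k_n=k_n$ if there is no such $j$. The **hybrid projection estimator** is

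$$\widehat\varphi_n=\sum_{j=0}^{\widehat k_n}\widehat\varphi_{j,n}e_j.$$

Writing $\xi_j=\widehat\varphi_{j,n}-\varphi_j$ for the coefficient errors, we have

$$\|\widehat\varphi_n-\varphi\|^2=\sum_{j\le\widehat k_n}\xi_j^2+\sum_{j>\widehat k_n}\varphi_j^2. \tag{2}$$

## 3. Asymptotic behaviour of hPE

Following [2], we write $\varphi\in\mathcal G_0(K)$ if $\varphi_j=0$ for all $j>K$ and, when $K\ge1$, $\varphi_K\neq0$. Thus a nonzero $\varphi\in\mathcal G_0(K)$ always has $\varphi_K\ne0$. The union of these classes is $\mathcal G_0$, and its complement is $\mathcal G_1$.

For real $s\ge1$, set

$$R_n(s)=\sum_{j=0}^{k_n}\left|\frac{\xi_j}{t_n}\right|^{2s}.$$

All the probabilistic information we need is in the first proposition.

**Proposition 3.1.** *In the case* (G), *and in the case* (A) *with $\delta>1$,*

$$\max_{j\le k_n}\mathbb E\,\xi_j^2=\mathcal O(1/n). \tag{3}$$

*In the case* (G), *and in the case* (A) *with $\delta>\frac{1+\beta}{1-\beta}$, there are $\varepsilon>0$ and numbers $s_n\ge1$ such that*

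$$\mathbb E\,R_n(s_n)=\mathcal O(n^{-1-\varepsilon}). \tag{4}$$

### 3.1. Superoptimality in $\mathcal G_0$

The second proposition holds for every sample. It compares hPE with the estimator that knows $K$.

**Proposition 3.2.** *Let $\varphi\in\mathcal G_0(K)$ be nonzero. Suppose that $k_n\ge\max(K,1)$ and $2\sqrt{k_n+1}\,t_n\le|\varphi_K|$. Then, for every $s\ge1$, the inequality $R_n(s)\le1$ implies $\widehat k_n=K$. Moreover, in all cases,*

$$\Big|\,\|\widehat\varphi_n-\varphi\|^2-\sum_{j=0}^K\xi_j^2\,\Big|\le2\|\varphi\|^2R_n(s). \tag{5}$$

Taking expectations gives the main theorem.

**Theorem 3.3.** *Let $\varphi\in\mathcal G_0(K)$ be nonzero. In the case* (G), *and in the case* (A) *with $\delta>\frac{1+\beta}{1-\beta}$,*

$$\mathbb E\|\widehat\varphi_n-\varphi\|^2=\sum_{j=0}^K\operatorname{Var}(\widehat\varphi_{j,n})+o(1/n).$$

*In particular, $n\,\mathbb E\|\widehat\varphi_n-\varphi\|^2=\mathcal O(1)$.*

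The last assertion is Theorem 3.3 of [2], where the case (A) requires $\delta>\frac{3+5\beta/4}{1-\beta}$. The printed statement formally allows $\varphi=0$ and $c=0$. Its proof excludes both, through Proposition 3.1 of [2], and we show in Section 4 that it is false in both cases.

### 3.2. Convergence in $\mathcal G_1$

The following two results are not needed for Theorem 3.3, but they come from the same estimates. The first recovers Propositions 3.1, 3.2 and 3.4 of [2] for nonzero $\varphi$.

**Proposition 3.4.** *Let $\varphi\ne0$, and in the case* (A) *let $\delta>\frac{1+\beta}{1-\beta}$. Almost surely, the quadratic mean in the definition of $\gamma_n$ exceeds $t_n$ for all large $n$, and*

- *if $\varphi\in\mathcal G_0(K)$, then $\widehat k_n=K$ for all large $n$;*
- *if $\varphi\in\mathcal G_1$, then $\widehat k_n\to\infty$.*

**Theorem 3.5.** *For every $\varphi$, in the case* (G) *and in the case* (A) *with $\delta>1$,*

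$$\mathbb E\|\widehat\varphi_n-\varphi\|^2=\sum_{j>k_n}\varphi_j^2+\mathcal O(k_nt_n^2).$$

Theorem 3.5 of [2] states the rate $\mathcal O(k_nt_n^2)$ on $\mathcal G_1$ without the first term. By the result above, that rate holds exactly when $\sum_{j>k_n}\varphi_j^2=\mathcal O(k_nt_n^2)$.

## 4. Behaviour of hPE in the excluded cases

One model supplies all three counterexamples. Let $H=\ell^2$ with its canonical basis, and let $\varphi\in\ell^2$ satisfy $|\varphi_j|\le1$. Take independent, identically distributed $X_t\in\{-1,1\}^{\mathbb N}$ whose coordinates are independent with means $\varphi_j$. Let $h_j$ be the $j$th coordinate, $\nu(j)=0$ and $k_n=\lfloor\log n\rfloor$. The boundedness, mixing and growth assumptions hold in both cases (A) and (G), for every $\delta$.

### 4.1. The zero parameter

Let $\varphi=0$. The $\widehat\varphi_{j,n}$ are then independent and identically distributed, with variance $1/n$. The estimator keeps the indices up to the last exceedance of $\gamma_n$. Consider the mirror rule, which keeps the indices from the first exceedance up to $k_n$, and all of them if there is no exceedance.

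By the symmetry $j\mapsto k_n-j$, the two rules have the same MISE. Every index is kept by at least one of them. Hence

$$n\,\mathbb E\|\widehat\varphi_n\|^2\ge(k_n+1)/2\to\infty.$$

### 4.2. The zero threshold

Let $c=0$ and $\varphi\in\mathcal G_0(K)$. Only empirical coefficients equal to zero can be discarded, so $\widehat\varphi_n=\sum_{j\le k_n}\widehat\varphi_{j,n}e_j$. Hence $n\,\mathbb E\|\widehat\varphi_n-\varphi\|^2\ge k_n-K\to\infty$.

### 4.3. Slowly decreasing coefficients

Let $\varphi_j=1/(j+1)$. By (2), the loss is at least $\sum_{j>k_n}\varphi_j^2\ge1/(k_n+2)$. This is of order $1/\log n$, whereas $k_nt_n^2$ decreases like a power of $n$, up to logarithmic factors. So the first term in Theorem 3.5 cannot be dropped.

## 5. Discussion

The quadratic mean enters the proof in only one line: a single nonzero coefficient, estimated with error at most $t_n$, pushes it above $t_n$. On the remaining event we do not ask which index is selected, because $R_n$ pays for the worst choice. This is why underestimation, overestimation and the empty selection need no separate treatment.

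One may prefer to impose (A) or (G) on $(X_t)$ itself. The mixing coefficients of $(Y_{j,i})_i$ are then at most $\alpha(r-\nu(j))$ for $r>\nu(j)$, and at most $1/4$ otherwise. This adds $\nu(j)$ to the constant $\Theta_s$ of Lemma A.1 below. If $\max_{j\le k_n}\nu(j)=\mathcal O(\log n)$, the proof of (4) goes through, since in the case (A) the logarithm in $t_n^2$ absorbs the extra factor. The variances for $j\le K$ are still $\mathcal O(1/n)$. Theorem 3.3 therefore also holds in this setting, which includes the spectral density of a bounded, centred, stationary process when $k_n=\mathcal O(\log n)$.

## Appendix: proofs

We write $k=k_n$ and $t=t_n$, and $\|\cdot\|_p$ denotes the norm of $L^p(\mathbb P)$. Sections A.1–A.3 form the complete proof of the main theorem.

### A.1. Proof of Proposition 3.1

**Lemma A.1.** *Let $Z_1,\dots,Z_N$ be centred, with $|Z_i|\le1$ and strong mixing coefficients at most $\alpha(r)$. Let $s\ge1$ be real, and suppose that $\Theta_s=1+\sum_{r\ge1}(4\alpha(r))^{1/s}$ is finite. Then*

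$$\|Z_1+\dots+Z_N\|_{2s}^2\le4s\,\Theta_sN.$$

**Proof.** Let $\mathcal F_l=\sigma(Z_1,\dots,Z_l)$ and $W=\mathbb E(Z_{l+r}\mid\mathcal F_l)$, with $r\ge1$. Since $W$ is centred and $|W|\le1$, the classical argument of Ibragimov (1962) gives

$$\mathbb E|W|^s\le\mathbb E|W|=2\operatorname{Cov}(Z_{l+r},\mathbb 1_{W>0})=2\int_{-1}^1\operatorname{Cov}(\mathbb 1_{Z_{l+r}>y},\mathbb 1_{W>0})\,dy\le4\alpha(r).$$

Consequently, for every $l$,

$$\sum_{i=l}^N\|\mathbb E(Z_i\mid\mathcal F_l)\|_s\le\Theta_s. \tag{6}$$

Put $p=2s$ and $S(x)=\int_0^xZ_{\lceil v\rceil}\,dv$ for $0\le x\le N$. The function $f(y)=|y|^p$ is $C^2$, with $f(0)=f'(0)=0$. Applying the fundamental theorem of calculus to $f(S)$ and then to $f'(S)$ yields

$$|S(x)|^p=p(p-1)\int_0^x|S(v)|^{p-2}Z_{\lceil v\rceil}\left(\int_v^xZ_{\lceil w\rceil}\,dw\right)dv.$$

Take expectations, conditioning the integrand on $\mathcal F_{\lceil v\rceil}$. Both $S(v)$ and $Z_{\lceil v\rceil}$ are measurable for this $\sigma$-field. By (6), the conditional expectation of the inner integral has $L^s$ norm at most $\Theta_s$. Hölder's inequality therefore gives

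$$\|S(x)\|_p^p\le p(p-1)\,\Theta_s\int_0^x\|S(v)\|_p^{p-2}\,dv. \tag{7}$$

Let $D=\sup_{0<x\le N}\|S(x)\|_p^2/x$, which is finite because $|S(x)|\le x$. The integral in (7) is at most $D^{s-1}x^s/s$. Dividing (7) by $x^s$ and taking the supremum, we get $D^s\le4s\,\Theta_sD^{s-1}$. Hence $D\le4s\,\Theta_s$, and the lemma is the case $x=N$. $\square$

For large $n$ and all $j\le k$, we have $n-\nu(j)\ge n/2$. The lemma applied to $Z_i=Y_{j,i}/(2M)$ gives

$$\|\xi_j\|_{2s}^2\le\frac{32M^2s\,\Theta_s}{n},\qquad\text{and so}\qquad \mathbb ER_n(s)\le(k+1)\left(\frac{32M^2s\,\Theta_s}{nt^2}\right)^{s}. \tag{8}$$

In the case (G), and in the case (A) with $\delta>1$, the constant $\Theta_1$ is finite. Taking $s=1$ proves (3). For (4), it remains to choose $s$.

***Case (A): arithmetic mixing.*** Fix $s$ with $\frac{1+\beta}{1-\beta}<s<\delta$. Then $\Theta_s<\infty$ and $k=\mathcal O(n^\beta)$. So (8) gives $\mathbb ER_n(s)=\mathcal O(n^{\beta-(1-\beta)s})$, and the exponent is less than $-1$.

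***Case (G): geometric mixing.*** Take $s=\log n$. Then $\Theta_s\le1+(1+4a)s/b$, so the fraction in the second bound of (8) is $\mathcal O(\log^{2-2\Gamma}n)$. Since $\Gamma>1$, it is eventually at most $e^{-3}$, and then $\mathbb ER_n(s)\le n\,e^{-3\log n}=n^{-2}$. $\square$

### A.2. Proof of Proposition 3.2

Write $R=R_n(s)$.

If $R\le1$, then $|\xi_j|\le t$ for all $j\le k$. Therefore

$$|\widehat\varphi_{K,n}|\ge|\varphi_K|-t>\sqrt{k+1}\;t. \tag{9}$$

This coefficient alone makes the quadratic mean larger than $t$, so $\gamma_n=t$. By (9), the coefficient of index $K$ exceeds the threshold. No later one does, because $|\widehat\varphi_{j,n}|=|\xi_j|\le t$ for $K<j\le k$. Hence $\widehat k_n=K$, and by (2) the left side of (5) is zero.

If $R>1$, then $\xi_j^2\le t^2R^{1/s}\le t^2R$ for all $j\le k$. By (2), both $\|\widehat\varphi_n-\varphi\|^2$ and $\sum_{j\le K}\xi_j^2$ lie between $0$ and

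$$\sum_{j\le k}\xi_j^2+\|\varphi\|^2\le(k+1)t^2R+\|\varphi\|^2\le2\|\varphi\|^2R.$$

This proves (5). $\square$

### A.3. Proof of Theorem 3.3

By (1) and $k_n\to\infty$, the hypotheses of Proposition 3.2 hold for large $n$. Take expectations in (5) with $s=s_n$. The right side is $o(1/n)$ by (4), and $\sum_{j\le K}\mathbb E\xi_j^2=\sum_{j\le K}\operatorname{Var}(\widehat\varphi_{j,n})$ is $\mathcal O(1/n)$ by (3). $\square$

### A.4. Proof of Proposition 3.4

By (4), the series $\sum_nR_n(s_n)$ has finite expectation. So, almost surely, $R_n(s_n)\le1$ for all large $n$.

On this event, fix any $m$ with $\varphi_m\neq0$. For large $n$, inequality (9) holds with $m$ in place of $K$. Hence the quadratic mean exceeds $t$, and $\widehat k_n\ge m$. If $\varphi\in\mathcal G_1$, then $m$ can be taken arbitrarily large. If $\varphi\in\mathcal G_0(K)$, Proposition 3.2 gives $\widehat k_n=K$ for large $n$. $\square$

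### A.5. Proof of Theorem 3.5

We use the usual bound for a discarded coefficient, as in Donoho *et al.* (1996). If $\widehat k_n<j\le k$, then $|\widehat\varphi_{j,n}|\le\gamma_n\le t$, so $\varphi_j^2\le2t^2+2\xi_j^2$. By (2),

$$0\le\|\widehat\varphi_n-\varphi\|^2-\sum_{j>k}\varphi_j^2\le2kt^2+2\sum_{j\le k}\xi_j^2.$$

Take expectations, and use (3) together with $nt^2\to\infty$. $\square$
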